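# A Short Proof of the Optimized Sample Complexity Bound for Stochastic Policy Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kobilarov's PAC bound estimates the expected cost of a stochastic policy from runs of other policies. It is stated with an infimum over a truncation parameter, but its published proof treats one prescribed value of that parameter. This note gives a short, elementary proof of the bound with the infimum and the original constants, for bounded nonnegative costs, policies fixed in advance and independent runs. The proof consists of a change of measure, a monotonicity check and a telescoping sum. Two examples show that the bound can fail if the evaluated policy or the sampling policies are chosen from the same runs.

## 1 Introduction

We study upper confidence bounds on the expected cost

$$\mathcal J(\nu)=\mathbb E_{\tau,\xi\sim p(\cdot|\nu)}[J(\tau)] \tag{1}$$

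of a stochastic policy $\nu$, computed from runs of other policies. Such a bound can certify the performance or safety of a controller before it is executed. The main result of Kobilarov [1, Proposition 1] is a bound of this kind, and it underlies later work on predictive control [2]. It has the form $\mathcal J(\nu)\le\inf_{\alpha>0}B_\alpha$, where $B_\alpha$ is computed from the runs.

The proof in [1] takes the policies to be nonrandom and the runs to be independent. It shows that $\mathcal J(\nu)\le B_\alpha$ with probability at least $1-\delta$ for each prescribed $\alpha$. The stated result is stronger: the best $\alpha$ depends on the runs, so all these inequalities must hold on a single event of probability at least $1-\delta$. We prove the stated result under the same assumptions. We know of no earlier proof that includes the infimum.

**Approach.** For each $\alpha$ we reweight the law of the data so that the samples on which $B_\alpha$ fails become at least $1/\delta$ times more likely. Failure is caused by small observations, and increasing $\alpha$ moves the reweighted law towards small observations. The failure probabilities therefore telescope, and their total is at most $\delta$.

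The first step is a one-line estimate that already gives everything proved in [1]. It condenses the calculation there and is not a new idea. The contribution is that two more elementary steps give the full statement, with no union bound, martingale theory or outside concentration result.

**Free parameters in concentration bounds.** The truncation function and its moment estimate are due to Catoni [3]. The Rényi form of the second moment of a likelihood ratio appears in [4]. The usual way to tune a parameter on the data is a union bound over a grid [5, 6], which enlarges the confidence term and so does not give the bound of [1].

The closest work is that of Ming, Ramdas, Shen, Wang and Waudby-Smith [7]. They show that $\lambda$ in a product $\prod_k(1-\lambda+\lambda E_k)$ of independent e-variables can be optimized at no cost. Their proof expands the product in elementary symmetric polynomials and shows that these form a demi-supermartingale. That expansion uses factors affine in $\lambda$, which ours are not.

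Both of our remaining ingredients have classical sources. Step 2 below is the fact that likelihood ratio order implies stochastic order, also for products [8]. Step 3 is a first-passage decomposition of the kind used for demimartingales [9, 7] and for false discovery rates under positive dependence [10, 11]. We prove both directly.

## 2 Stochastic Policy Optimization

We use the notation of [1]. A policy with hyper-parameters $\nu$ draws decision variables $\xi\sim\pi(\cdot|\nu)$, and the system responds with a trajectory $\tau\sim p(\cdot|\xi)$. A run $z=(\tau,\xi)$ thus has density $p(z|\nu)=p(\tau|\xi)\pi(\xi|\nu)$. The data consist of $M$ runs $z_{i1},\dots,z_{iM}$ from each of $L$ sampling policies $\nu_0,\dots,\nu_{L-1}$.

**Costs.** We assume that $0\le J(\tau)\le b_i$ almost surely under $p(\cdot|\nu_i)$. This includes indicator costs, for which (1) is a probability of constraint violation.

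**Estimator.** The reweighted cost of a run from $\nu_i$ is

$$\ell_i(z,\nu)=J(\tau)\frac{\pi(\xi|\nu)}{\pi(\xi|\nu_i)},$$

which may be unbounded. With $\psi(y)=\log(1+y+\frac12y^2)$, the robust estimator of [1] is

$$\widehat{\mathcal J}_\alpha(\nu)=\frac1{\alpha LM}\sum_{i=0}^{L-1}\sum_{j=1}^M\psi\big(\alpha\,\ell_i(z_{ij},\nu)\big).$$

Policies are compared through the Rényi divergence $D_2(p\|q)=\log\int p^2/q$, which is $+\infty$ unless $p$ is absolutely continuous with respect to $q$.

## 3 The PAC Bound

### 3.1 A concentration inequality for all truncation levels

**Proposition 1.** *Fix $\delta\in(0,1)$ and nonrandom policies $\nu,\nu_0,\dots,\nu_{L-1}$. Let the runs $z_{ij}\sim p(\cdot|\nu_i)$ be independent, with $0\le J\le b_i$ almost surely under $p(\cdot|\nu_i)$. Then, with probability at least $1-\delta$,*

$$\mathcal J(\nu)\le\inf_{\alpha>0}\left\{\widehat{\mathcal J}_\alpha(\nu)+\frac{\alpha}{2L}\sum_{i=0}^{L-1}b_i^2e^{D_2(\pi(\cdot|\nu)\|\pi(\cdot|\nu_i))}+\frac1{\alpha LM}\log\frac1\delta\right\}. \tag{2}$$

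*The right-hand side is read as $+\infty$ if some divergence is infinite.*

*Proof.* Assume that the divergences are finite, and write $\mathcal J=\mathcal J(\nu)$. List the $n=LM$ variables $\ell_i(z_{ij},\nu)$ as $X_1,\dots,X_n$, and let $P=\bigotimes_kP_k$ be their law on $[0,\infty)^n$. If $X_k$ comes from $\nu_i$, then

$$\mathbb EX_k=\mathcal J,\qquad \mathbb EX_k^2\le b_i^2\int\frac{\pi(\xi|\nu)^2}{\pi(\xi|\nu_i)}\,d\xi=b_i^2e^{D_2(\pi(\cdot|\nu)\|\pi(\cdot|\nu_i))}=:v_k .$$

Put $f(y)=1+y+\frac12y^2$. Multiplying by $\alpha n$ and exponentiating shows that the braces in (2) are less than $\mathcal J$ exactly on

$$F_\alpha=\Big\{x\in[0,\infty)^n:\ \prod_{k=1}^n\frac{e^{\alpha\mathcal J-\alpha^2v_k/2}}{f(\alpha x_k)}>\frac1\delta\Big\}.$$

We must show that $P(\bigcup_{\alpha>0}F_\alpha)\le\delta$. Let $Q_\alpha=\bigotimes_kQ_{\alpha,k}$, where $Q_{\alpha,k}$ is the probability measure with density

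$$q_{\alpha,k}(x)=\frac1{c_{\alpha,k}f(\alpha x)},\qquad c_{\alpha,k}=\mathbb E\frac1{f(\alpha X_k)},$$

with respect to $P_k$.

*Step 1: change of measure.* Since $f(y)f(-y)=1+y^4/4\ge1$,

$$c_{\alpha,k}\le\mathbb Ef(-\alpha X_k)\le1-\alpha\mathcal J+\tfrac12\alpha^2v_k\le e^{-\alpha\mathcal J+\alpha^2v_k/2}. \tag{3}$$

Hence $dQ_\alpha/dP>1/\delta$ on $F_\alpha$, and so

$$P(B)\le\delta\,Q_\alpha(B)\qquad\text{for every Borel set }B\subseteq F_\alpha. \tag{4}$$

*Step 2: monotonicity.* Call a Borel subset of $[0,\infty)^n$ a *lower set* if it is closed under decreasing any coordinate. Each $F_\alpha$ is a lower set. We claim that

$$Q_\alpha(A)\le Q_\beta(A)\qquad\text{for every lower set }A\text{ and all }0<\alpha<\beta. \tag{5}$$

Replace the factors $Q_{\alpha,k}$ by $Q_{\beta,k}$ one at a time. The sections of $A$ along a coordinate are initial intervals $I$ of $[0,\infty)$, so by Fubini's theorem it suffices to show $Q_{\alpha,k}(I)\le Q_{\beta,k}(I)$. The ratio $q_{\beta,k}/q_{\alpha,k}$ is decreasing, because

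$$\frac{d}{dx}\frac{f(\beta x)}{f(\alpha x)}=\frac{(\beta-\alpha)\big(1+(\alpha+\beta)x+\frac12\alpha\beta x^2\big)}{f(\alpha x)^2}>0 .$$

It is therefore either at least $1$ throughout $I$, or at most $1$ throughout the complement of $I$. Both measures have mass one, so either case gives the claim.

*Step 3: telescoping.* Take $0<\alpha_1<\dots<\alpha_r$ and form the lower sets $A_s=F_{\alpha_1}\cup\dots\cup F_{\alpha_s}$. Put $A_0=\emptyset$ and $\alpha_0=\alpha_1$. Since $A_s\setminus A_{s-1}\subseteq F_{\alpha_s}$, applying (4) and then (5) gives

$$P(A_r)\le\delta\sum_{s=1}^r\big[Q_{\alpha_s}(A_s)-Q_{\alpha_s}(A_{s-1})\big]\le\delta\sum_{s=1}^r\big[Q_{\alpha_s}(A_s)-Q_{\alpha_{s-1}}(A_{s-1})\big]=\delta\,Q_{\alpha_r}(A_r)\le\delta .$$

The inequality defining $F_\alpha$ is strict and continuous in $\alpha$, so $\bigcup_{\alpha>0}F_\alpha$ equals the union over rational $\alpha$. This is an increasing limit of finite unions, each of probability at most $\delta$. □

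The conclusion reached in [1], $P(F_\alpha)\le\delta$ for a prescribed $\alpha$, is the case $B=F_\alpha$ of (4).

That weaker conclusion also holds when $\nu$ is fixed but $\nu_i$ and $b_i$ depend on earlier iterations, provided the divergences are finite and the runs of iteration $i$ are independent draws from $p(\cdot|\nu_i)$ given the past. In this case (3) holds conditionally on the past. Successive conditioning shows that the product defining $F_\alpha$ has mean at most one, and Markov's inequality applies.

### 3.2 Illustration of the role of the assumptions

The following examples are not part of the proof. They show that Proposition 1 would be false if either the evaluated policy or the sampling policies were allowed to depend on the runs. In both, $J\equiv1$ and $b_i=1$, so every policy has expected cost $1$. Write $t=\log(1/\delta)$.

**Evaluated policy chosen from the runs.** Let $L=1$ and $M>4t$, and let $\pi(\cdot|\nu_0)$ be uniform on $\{1,\dots,2M\}$. After sampling, take $\pi(\cdot|\nu)$ uniform on the values that were not drawn. Then $\widehat{\mathcal J}_\alpha(\nu)=0$ and $e^{D_2}\le2$. At $\alpha=\frac12$ the braces in (2) are at most $\frac12+2t/M<1$, so the bound fails with probability one.

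**Sampling policies chosen from earlier runs.** Let $M=1$ and $\xi\in\{0,1\}$. The fixed policy $\nu$ always selects $1$, and $\nu_i$ selects $1$ with probability $p_i$. Then $\ell_i=\xi_i/p_i$ and $e^{D_2}=1/p_i$, so (2) fails if, for some $\alpha$,

$$\sum_{i=0}^{L-1}\Big[\alpha-\psi(\alpha\ell_i)-\frac{\alpha^2}{2p_i}\Big]>t. \tag{6}$$

Fix integers $\lambda\ge2t+4$ and $K\ge1$, and set

$$N=\lambda2^K,\qquad \rho_r=\frac{2^{-r}}N,\qquad L=\sum_{r=1}^K\frac{\lambda}{\rho_r}<2N^2 .$$

Sample in stages $r=1,\dots,K$. Stage $r$ uses $p_i=\rho_r$ and ends at the first draw of $1$ or after $\lambda/\rho_r$ draws, whichever comes first. Call it *empty* if it draws only zeros. After the first empty stage, or after stage $K$, use $p_i=1$ for all remaining iterations.

Suppose that stage $r$ is empty, and take $\alpha=\rho_r$. Using $\psi(y)\le y$ for $y\ge0$, we bound the contributions to (6):

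- Stage $r$ contributes exactly $\lambda/2$.
- A stage $s<r$ has $\alpha-\alpha^2/(2\rho_s)\ge0$ and exactly one nonzero $\ell_i$. It contributes at least $-\alpha/\rho_s=-2^{s-r}$, so these stages together contribute more than $-1$.
- The iterations with $p_i=1$ contribute at least $-L\alpha^2/2>-\frac14$.

The sum exceeds $\lambda/2-2\ge t$, so (2) fails. Once reached, stage $r$ is empty with probability $(1-\rho_r)^{\lambda/\rho_r}\ge4^{-\lambda}$. The failure probability is thus at least $1-(1-4^{-\lambda})^K$, which tends to one as $K\to\infty$.

In this second example the bound for each prescribed $\alpha$ remains valid, by the last paragraph of §3.1. The infimum in (2) is therefore not a formal consequence of the calculation in [1].

## 4 Conclusion

For fixed policies and independent runs, the bound of [1] holds as stated, including the infimum over $\alpha$. Beyond Catoni's estimate, the proof needs only the monotonicity of $f(\beta x)/f(\alpha x)$ and a telescoping sum. When the sampling policies are adapted to earlier runs, the bound still holds for a prescribed $\alpha$ and a fixed evaluated policy, but it can fail with the infimum. A learned policy can be certified by applying Proposition 1 to fresh independent runs, with all policies chosen before those runs are drawn.
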